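\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Tc}{\mathcal T}
\newcommand{\one}{\mathbf 1}

\title{Sharp Bounds on Price Amplification by Storage\\ in an Extended Mean Field Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the simulations of Alasseur, Ben Taher and Matoussi, distributed storage smooths the electricity price. We determine how far this can be made a theorem in their model, with an affine pricing rule and no hard storage constraints. We compare the response of the price to a random shock of the external load, with and without storage. In $L^2(dt\otimes d\Pb)$, storage never amplifies the response. For quadratic costs and $1<r<\infty$, the worst amplification in $L^r$, over shocks and inventory penalties, is exactly the best constant for martingale transforms with multipliers in $[1-\theta,1]$, where $\theta\in(0,1)$ is an explicit measure of the weight of the fleet. This constant exceeds one for every $r\neq2$. We also compute the worst amplification in $L^\infty$ exactly. It grows logarithmically with the terminal penalty, and exceeds $2.9$ for the cost parameters of the original simulations. The results for quadratic costs also hold for the central planner and for the open-loop $N$-player game. For general convex costs and $r\ne2$, no bound uniform in the costs exists.

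\medskip\noindent{\bf Keywords:} smart grid, optimal storage, extended mean field games, common noise, price spikes, sharp martingale inequalities
\end{abstract}

\section{Introduction}

A battery buys when electricity is cheap and sells when it is expensive, so a large fleet of batteries is expected to flatten prices. Alasseur, Ben Taher and Matoussi \cite{ABM} introduced an Extended Mean Field Game (EMFG) with common noise in which this effect can be computed. In their Section 5.2 they observe numerically that storage lowers the highest prices, raises the lowest ones and reduces volatility. In their Section 5.3 a central planner smooths the price further. Their solution applies to much more general loads than those simulated. We ask how much of the smoothing holds for all loads.

\paragraph{The pass-through of a load shock.}
Suppose that the load of the consumers without storage changes. Without storage the price would move by some process $X$. In the linear quadratic model, the equilibrium price moves by $\Tc X$ for a linear operator $\Tc$. Smoothing in $L^r$ means that $\|\Tc\|_r\le1$. Here $r=2$ measures mean square fluctuations, large $r$ measures spikes, and $r=\infty$ measures the peak.

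Deterministic shocks are smoothed for every $r$. Random shocks need not be. Batteries that expect a high price to fall sell in advance. If the fall keeps being postponed, they must buy back while the price is still high, and this pushes it higher. We find the exact worst-case size of this effect.

\paragraph{Literature review for storage and martingale inequalities.}
Linear quadratic price formation with common noise is also studied by Gomes, Gutierrez and Ribeiro \cite{GGR}. Hu, Ludkovski and Zhang \cite{HLZ} solve a finite game between batteries by Riccati equations and study the resulting reduction of price spreads. Cruise, Flatley and Zachary \cite{CFZ} examine the effect of competing stores on prices and consumer surplus. Hirth uses algebraic models to describe when a fleet dampens shocks \cite{H1} and when it creates load peaks in a local grid \cite{H2}. Roozbehani, Dahleh and Mitter \cite{RDM} obtain volatility from a different source, the lagged feedback between prices and demand. Worst-case results for storage, such as those of Jiang, Nie and Skoulakis \cite{JNS}, concern welfare. We know of no earlier sharp bound on the amplification of price shocks in the model of \cite{ABM} or in its successors.

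Our description of the optimal control by a weighted forecast is standard, see Bank, Soner and Vo\ss{} \cite{BSV}. The constants that appear are those of Burkholder \cite{B84}, Choi \cite{Choi}, and Ba\~nuelos and Os\k{e}kowski \cite{BO}. Bounding an operator by writing it as an average of martingale transforms is a method of harmonic analysis \cite{BW}. Our lower bound uses Burkholder's special function \cite{B91} and a staircase of the kind found in \cite{B84,BSzV}.

\paragraph{Main contributions.}
Let $p_1$ be the slope of the pricing rule, $\pi^\gamma$ the weight of group $\gamma$, and $C+K^\gamma$ its cost coefficient for the charging rate. Let $A_2$ and $B_2$ be the running and terminal inventory penalties. Put
\[
\theta=\frac{W}{1+W},\qquad W=\sum_\gamma\frac{p_1\pi^\gamma}{C+K^\gamma}.
\]
Let $\kappa_r(a,b)$ be the best $L^r$ constant for martingale transforms with multipliers in $[a,b]$. Our main result (Propositions \ref{p:upper} and \ref{p:lower}) is that, in the linear quadratic model with any number of groups, and for $1<r<\infty$,
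\[
\sup_{A_2,B_2>0}\|\Tc\|_r=\kappa_r(1-\theta,1).
\]
This equals one only for $r=2$, and it is $\theta r/2+O(1)$ for large $r$. We also give an exact formula for $\|\Tc\|_\infty$ at every value of the parameters (Proposition \ref{p:peak}). It yields $\|\Tc\|_\infty=2\theta\log B_2+O(1)$ as $B_2\to\infty$. These results hold for the open-loop $N$-player game and for the central planner, with modified values of $W$. The planner has twice the $W$ of the mean field game, so coordination does not remove the effect.

Finally, the quadratic structure cannot be dropped. Under the general convexity assumptions of \cite{ABM}, the $L^2$ contraction remains true, but for every other $r$ the amplification can be arbitrarily large (Propositions \ref{p:convex} and \ref{p:peak}).

\paragraph{Structure of the paper.}
Section \ref{s:model} recalls the model. Section \ref{s:convex} treats convex costs. Section \ref{s:lq} contains the sharp results for quadratic costs. Section \ref{s:num} evaluates them for the parameters of \cite{ABM} and for Gaussian loads.

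\section{The power grid model}\label{s:model}

Fix a horizon $T>0$. Let $(\Fc^0_t)$ be the augmented filtration of a Brownian motion $B^0$, the common noise. Let $(\Fc_t)$ be its enlargement by initial data and idiosyncratic Brownian motions independent of $B^0$. We write $\Hc^0\subset\Hc$ for the corresponding spaces of square integrable progressive processes, and $\bar\xi_t=\E[\xi_t|\Fc^0_t]$. The norm $\|\cdot\|_r$ and the scalar product $\langle\cdot,\cdot\rangle$ refer to $dt\otimes d\Pb$.

\subsection{Loads and spot price}

There are $\Gamma$ groups of nodes, with weights $\pi^\gamma>0$. A node of group $\gamma$ has net production $Q^\gamma\in\Hc$. It chooses a charging rate $\alpha^\gamma\in\Hc$, and its storage level is $S^\gamma_t=s_0^\gamma+\int_0^t\alpha^\gamma_u\,du$, with $s_0^\gamma\in L^2(\Fc_0)$. The rest of the world has net production $Q^0\in\Hc^0$ and no storage. The pricing rule is $x\mapsto p_0+p_1x$ with $p_1>0$. The spot price is therefore
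\begin{equation}\label{e:price}
P=D+p_1\sum_\gamma\pi^\gamma\bar\alpha^\gamma,\qquad
D=p_0-p_1\Big(Q^0+\sum_\gamma\pi^\gamma\bar Q^\gamma\Big),
\end{equation}
where $D$ is the price without storage.

We call $Q^0$ \emph{diffusive} if it solves a scalar stochastic differential equation driven by $B^0$, with Lipschitz coefficients depending on time and state. The loads in \cite{ABM} are diffusive. We do not assume this, but we show that diffusive loads suffice for our sharp lower bounds when $2<r\le\infty$.

\subsection{Cost functions}

At price $P$, a node of group $\gamma$ pays
\[
J^\gamma(\alpha^\gamma,P)=\langle P,\alpha^\gamma-Q^\gamma\rangle
+\E\Big[\int_0^T\big(L_T^\gamma(Q_t^\gamma,\alpha_t^\gamma)+L_S(S_t^\gamma,\alpha_t^\gamma)\big)dt+g(S^\gamma_T)\Big].
\]

\begin{Assumption}[Convex costs]\label{a:convex}
The functions $L_T^\gamma$, $L_S$ and $g$ have Lipschitz derivatives. The function $L_T^\gamma+L_S$ is strictly convex in $(s,\alpha)$, and $g$ is strictly convex.
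\end{Assumption}

\begin{Assumption}[Quadratic costs]\label{a:lq}
With $A_2,B_2,C>0$ and $K^\gamma\ge0$,
\[
L_S=\frac{A_2}2s^2+A_1s+\frac C2\alpha^2,\qquad
L^\gamma_T=\frac{K^\gamma}2(q-\alpha)^2,\qquad
g=\frac{B_2}2\Big(s-\frac{B_1}{B_2}\Big)^2 .
\]
\end{Assumption}

\subsection{Optimality criteria}

We use the three criteria of \cite{ABM}.
\begin{itemize}
\item In a \emph{mean field Nash equilibrium}, each $\alpha^\gamma$ minimizes $J^\gamma(\cdot,P)$ with $P$ fixed, and \eqref{e:price} holds.
\item The \emph{central planner} minimizes $-\langle P,Q^0\rangle+\sum_\gamma\pi^\gamma J^\gamma(\alpha^\gamma,P)$, where $P$ depends on the controls through \eqref{e:price}.
\item In the \emph{$N$-player game}, group $\gamma$ has $N\pi^\gamma$ nodes and the price is $p_0-p_1\big(Q^0+\frac1N\sum_i(Q^i-\alpha^i)\big)$. Nash equilibria are in open-loop controls $\alpha^i\in\Hc$.
\end{itemize}

\begin{Definition}[Shock and response]
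Consider two grids that differ only in $Q^0$, and write $\Delta$ for the difference between them. The shock is $X=\Delta D=-p_1\Delta Q^0\in\Hc^0$. The response is $\Delta P$.
\end{Definition}

\section{The convex case}\label{s:convex}

This section concerns mean field Nash equilibria. The first statement is the classical monotonicity of competitive supply.

\begin{Proposition}[Smoothing in mean square]\label{p:L2}
Under Assumption \ref{a:convex}, equilibria of the two grids satisfy $\|\Delta P\|_2\le\|X\|_2$.
\end{Proposition}

\begin{proof}
Each control is optimal at its own price. Adding the two optimality inequalities gives $\langle\Delta P,\Delta\alpha^\gamma\rangle\le0$. Since $\Delta P\in\Hc^0$, \eqref{e:price} gives $\langle\Delta P,\Delta P-X\rangle\le0$.
\end{proof}

In particular the equilibrium price is unique. No other exponent can replace $2$, even at the cost of a constant.

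\begin{Proposition}[No bound for other exponents]\label{p:convex}
Fix $T$, $p_1$ and $r\in[1,\infty)\setminus\{2\}$. The ratio $\|\Delta P\|_r/\|X\|_r$ is unbounded over grids with one group, bounded loads in $\Hc^0$, and costs satisfying Assumption \ref{a:convex}.
\end{Proposition}

\begin{proof}
Take $\pi^1=1$, $Q^1=0$, $s^1_0=0$ and $L^1_T=0$. Put $\sigma=1+p_1$ and, for small $\iota,\varepsilon>0$,
\[
L_S=\frac\iota2s^2+\frac12\alpha^2,\qquad g=\frac\iota2s^2+\frac{\sigma}{2\varepsilon}(s^-)^2 .
\]
A control is optimal at price $P$ if and only if $P+\alpha=V$, where
$V_t=-\E[g'(S_T)+\iota\int_t^TS_u\,du\,|\Fc_t]$. Hence every bounded $\alpha\in\Hc^0$ is the equilibrium of the grid with $D=V-\sigma\alpha$. We may thus specify the two grids by their controls.

Let $I=(T-\varepsilon,T]$. Let $E\in\Fc^0_{T-\varepsilon}$ have probability $\varepsilon$ and be independent of $\Fc^0_{T-\varepsilon-\delta}$. The first control is $\varepsilon^{-1}(T+2)\one_{I\times E^c}$. The second differs from it by
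\[
\Delta\alpha=e\,\one_{[0,T-\varepsilon]}-\frac{e(T-\varepsilon)+1}{\varepsilon}\one_{I\times E},
\qquad e=\begin{cases}-2/(T-\varepsilon),&r>2,\\ 1,&r<2.\end{cases}
\]
Both terminal levels are positive on $E^c$. On $E$ they are $0$ and $-1$. So $\Delta V_t=\sigma\varepsilon^{-1}\Pb(E|\Fc_t)+O(\iota)$. Up to an error that vanishes in $L^r$ as $\iota,\delta\to0$ with $\varepsilon$ fixed,
\[
\Delta V=\sigma\one_{[0,T-\varepsilon]}+\sigma\varepsilon^{-1}\one_{I\times E}.
\]
We compute $X=\Delta V-\sigma\Delta\alpha$ and $\Delta P=X+p_1\Delta\alpha$ in this limit. The set $I\times E$ has measure $\varepsilon^2$.

If $r>2$, then $X=\sigma(1-e)\one_{[0,T-\varepsilon]}$ stays bounded as $\varepsilon\to0$, while $\|\Delta P\|_r\ge p_1\varepsilon^{2/r-1}\to\infty$. If $r<2$, then $X=\sigma(T-\varepsilon+2)\varepsilon^{-1}\one_{I\times E}$ tends to zero in $L^r$, while $\Delta P=p_1$ on $[0,T-\varepsilon]$.
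\end{proof}

\section{The linear quadratic case}\label{s:lq}

From now on Assumption \ref{a:lq} holds.

\subsection{Explicit form of the pass-through}

Put $S^\alpha_t=\int_0^t\alpha_u\,du$ and
\[
(G\alpha)_t=\E\Big[B_2S^\alpha_T+A_2\int_t^TS^\alpha_u\,du\,\Big|\,\Fc_t\Big].
\]
The operator $G$ is bounded and self-adjoint on $\Hc$, it preserves $\Hc^0$, and
\begin{equation}\label{e:G}
\langle\alpha,G\alpha\rangle=A_2\|S^\alpha\|_2^2+B_2\E[(S_T^\alpha)^2]\ge0 .
\end{equation}
For $\sigma>0$ let $R_\sigma=G(\sigma+G)^{-1}$. Define $c_\gamma$ and $w_\gamma$ according to the optimality criterion:
\[
\begin{array}{c|ccc}
&\text{mean field equilibrium}&\text{planner}&N\text{ players}\\\hline
c_\gamma&C+K^\gamma&C+K^\gamma&C+K^\gamma+p_1/N\\
w_\gamma&p_1\pi^\gamma&2p_1\pi^\gamma&p_1\pi^\gamma
\end{array}
\]
In each case put $W=\sum_\gamma w_\gamma/c_\gamma$ and $\theta=W/(1+W)$. All the propositions below apply to the three cases.

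\begin{Proposition}[Reduction to one group]\label{p:red}
Each of the three problems has a unique solution, and $\Delta P=\Tc X$, where
\begin{equation}\label{e:T}
\Tc=(1-\theta)+\sum_jm_jR_{\sigma_j},\qquad m_j,\sigma_j>0,\qquad \sum_jm_j=\theta .
\end{equation}
The sum has at most $\Gamma$ terms, and $m_j,\sigma_j$ depend only on the $c_\gamma$ and $w_\gamma$. If $\Gamma=1$, then $\sigma_1=c_1+w_1$.
\end{Proposition}

\begin{proof}
By convexity, the first order conditions are necessary and sufficient. For the mean field equilibrium they read $(C+K^\gamma+G)\alpha^\gamma+P=\varphi^\gamma$, where
\[
\varphi^\gamma_t=K^\gamma Q^\gamma_t+B_1-B_2s_0^\gamma-(T-t)(A_2s_0^\gamma+A_1).
\]
For the planner, $P$ is replaced by $2P-p_0$. For player $i$, it is replaced by $P+p_1(\alpha^i-Q^i)/N$. Solve for the controls and substitute in the price. In each case this gives
\[
F(G)P=D+(\text{a term not depending on }Q^0),\qquad F(\lambda)=1+\sum_\gamma\frac{w_\gamma}{c_\gamma+\lambda},
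\]
where $D$ is the price without storage. Since $F(G)\ge1$, there is a unique solution, and $\Tc=F(G)^{-1}$.

Merge the groups with equal $c_\gamma$. Away from its poles, $F$ has negative derivative. It has one zero between consecutive poles and one to the left of all of them. By degree these are all its zeros; call them $-\sigma_j<0$. The residues of $1/F$ at these points are negative, and $1/F\to1$ at infinity. Hence
\[
\frac1{F(\lambda)}=1-\sum_j\frac{m_j\sigma_j}{\sigma_j+\lambda}\qquad\text{with }m_j>0 .
\]
Taking $\lambda=0$ gives $\sum_jm_j=\theta$, and \eqref{e:T} follows.
\end{proof}

For real $x$, let $\|\Tc-x\|_r$ be the supremum of $\|\Tc X-xX\|_r/\|X\|_r$ over bounded nonzero $X\in\Hc^0$. Since $\Tc$ is self-adjoint,
\begin{equation}\label{e:dual}
\|\Tc-x\|_r=\|\Tc-x\|_{r'},\qquad 1/r+1/r'=1 .
\end{equation}

\begin{Remark}[Price levels]\label{r:level}
Suppose that $K^\gamma\bar Q^\gamma=0$ and $\E s_0^\gamma=-A_1/A_2$ for all $\gamma$. Then $\bar\varphi^\gamma$ is the constant $p^\star=B_1+B_2A_1/A_2$, and the mean field equilibrium satisfies $P-p^\star=\Tc(D-p^\star)$. In this case our bounds compare the prices themselves, with and without storage.
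\end{Remark}

For fixed $\sigma>0$, put $\rho=\sqrt{A_2/\sigma}$ and
\[
h(t)=\cosh\rho(T-t)+\frac{B_2}{\sigma\rho}\sinh\rho(T-t),\qquad k=\frac{|h'|}{h},\qquad\Lambda=\frac1{|h'|}.
\]
The function $h$ is convex and decreasing, with $h(T)=1$. So $\Lambda$ is increasing. We denote by $d\Lambda$ the measure on $[0,T]$ that gives mass $\Lambda(t)$ to $[0,t]$; it has an atom at $0$. For bounded $X\in\Hc^0$, define the forecast
\begin{equation}\label{e:Phi}
\Phi_t=\frac1{h(t)}\E\Big[\int_t^T|h'(u)|X_u\,du\,\Big|\,\Fc^0_t\Big].
\end{equation}
Then $d\Phi=k(\Phi-X)dt+dM$, where $M$ is a bounded continuous martingale with $M_0=0$.

\begin{Lemma}\label{l:rep}
For bounded $X\in\Hc^0$,
\begin{align}
(R_\sigma X)_t&=\Phi_t+|h'(t)|\int_0^t\frac{X_s-\Phi_s}{h(s)}\,ds\label{e:rep1}\\
&=\frac1{\Lambda(t)}\int_{[0,t]}(\Phi_s+M_t-M_s)\,d\Lambda(s).\label{e:rep2}
\end{align}
\end{Lemma}

\begin{proof}
Put $S_t=\sigma^{-1}h(t)\int_0^t(\Phi_s-X_s)h(s)^{-1}ds$ and $V=\Phi-\sigma kS$. Then $V$ is the right side of \eqref{e:rep1}, and $\sigma S'=V-X$. From $k'=k^2-\rho^2$ and $k(T)=B_2/\sigma$ we obtain
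\[
dV=A_2S\,dt+dM,\qquad V_T=-B_2S_T .
\]
Thus $V=-GS'$, so $(\sigma+G)S'=-X$ and $V=R_\sigma X$.

Next, $\Lambda'/\Lambda=\rho^2/k$, so $A_2S=(\Lambda'/\Lambda)(\Phi-V)$. It follows that $d(\Lambda(V-M))=\Lambda'(\Phi-M)dt$. Since $V_0=\Phi_0$, this gives \eqref{e:rep2}.
\end{proof}

\begin{Remark}[Deterministic shocks are smoothed]\label{r:det}
If $X$ is deterministic, then $M=0$. By \eqref{e:Phi} and \eqref{e:rep2}, $R_\sigma$ then acts by a nonnegative kernel of mass at most one. By symmetry and interpolation, $\|\Tc X\|_r\le\|X\|_r$ for all $1\le r\le\infty$. Any amplification is therefore due to the common noise.
\end{Remark}

\subsection{Exact amplification of the peak}

Define
\[
\Psi_\sigma(t)=1-\frac1{h(t)}+|h'(t)|\int_0^t\Big(\frac2{h(s)}-\frac1{h(s)^2}\Big)ds .
\]

\begin{Proposition}[Peak amplification]\label{p:peak}
For all values of the parameters,
\begin{equation}\label{e:peak}
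\|\Tc\|_\infty=\|\Tc\|_1=1-\theta+\max_{0\le t\le T}\sum_jm_j\Psi_{\sigma_j}(t).
\end{equation}
The $L^\infty$ norm is approached by comparing diffusive loads with a constant load. Moreover,
\begin{equation}\label{e:log}
\Big|\,\|\Tc\|_\infty-(1-\theta)-2\sum_jm_j\log\Big(1+\frac{B_2T}{\sigma_j}\Big)\Big|
\le\sum_jm_j\Big(1+\frac{A_2T^2}{\sigma_j}\Big).
\end{equation}
\end{Proposition}

\begin{proof}
{\bf Step 1.} If $|X|\le1$, then $|\Phi_s|\le1-1/h(s)$. So \eqref{e:rep1} gives $|R_\sigma X|\le\Psi_\sigma$, which proves the upper bound for $\|\Tc\|_\infty$.

\medskip\noindent{\bf Step 2.} Fix $t_0\in(0,T]$ and a small $\varepsilon>0$. Put $\chi(t)=(t_0-t)^+$, and let
\[
dX_t=\chi(t)\big[-n(1+X_t)\,dt+(1-X_t^2)^+dB^0_t\big],\qquad X_0=1-\varepsilon .
\]
The coefficients are Lipschitz in the state, and $|X|\le1$ by comparison. For $u\ge s$,
\[
\E[X_u|\Fc_s^0]=-1+(1+X_s)\exp\Big(-n\int_s^u\chi\Big).
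\]
Hence, for each $\sigma_j$ and for $s<t_0$,
\[
\Phi_s\le-\Big(1-\frac1{h(s)}\Big)+e_n(s),\qquad \Phi_{t_0}=\Big(1-\frac1{h(t_0)}\Big)X_{t_0},
\]
where $e_n(s)\in[0,2]$ is deterministic and tends to zero as $n\to\infty$.

Let $E$ be the event that $X$ stays in $(1-2\varepsilon,1-\varepsilon/2)$ up to time $t_0$. In this interval the ratio of drift to volatility is bounded. By Girsanov's theorem, $X$ stopped at its exit time is a martingale under an equivalent measure. Its quadratic variation is bounded by a constant, so a time change to Brownian motion shows that $\Pb(E)>0$. On $E$, \eqref{e:rep1} gives
\[
(\Tc X)_{t_0}\ge(1-2\varepsilon)\Big(1-\theta+\sum_jm_j\Psi_{\sigma_j}(t_0)\Big)-o(1)\qquad(n\to\infty),
\]
with a deterministic error. The paths of $\Tc X$ are continuous, so this is a lower bound for $\|\Tc X\|_\infty$. With \eqref{e:dual}, this proves \eqref{e:peak}.

\medskip\noindent{\bf Step 3.} Put $\beta=B_2/\sigma$. The function $|h'|$ decreases, and $h(0)\le(1+\beta T)\cosh\rho T$. Therefore
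\[
\Psi_\sigma(t)\le1+2\log h(0)\le1+2\log(1+\beta T)+\rho^2T^2 .
\]
Since $h'^2=\beta^2+\rho^2(h^2-1)$, the substitution $x=h(s)$ gives
\begin{equation}\label{e:PsiT}
\Psi_\sigma(T)=\int_1^{h(0)}\Big(\frac2x-\frac1{x^2}\Big)\Big(1+\frac{\rho^2}{\beta^2}(x^2-1)\Big)^{-1/2}dx .
\end{equation}
Restrict the integral to $x\le1+\beta T\le h(0)$. Use $(1+y)^{-1/2}\ge1-y/2$ and $(x^2-1)/x\le2(x-1)$. We get $\Psi_\sigma(T)\ge2\log(1+\beta T)-1-\rho^2T^2$, and \eqref{e:log} follows.
\end{proof}

\begin{Remark}[Amplification far from the horizon]
For fixed $A_2,B_2>0$, the formula for $h$ gives $\Psi_\sigma(T/2)\to3$ as $T\to\infty$. So the peak can be amplified by a factor close to $1+2\theta$ in the middle of a long period, whatever the terminal penalty.
\end{Remark}

\subsection{A bound that is uniform in the inventory penalties}

Let $a<b$ and $1<r<\infty$. Following \cite[Definition 1.3]{BO}, let $\kappa_r(a,b)$ be the least constant such that
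\[
\Big\|\sum_{i=0}^nv_i\,df_i\Big\|_{L^r(\Pb)}\le\kappa_r(a,b)\,\|f_n\|_{L^r(\Pb)}
\]
for all $n$, all real martingales $f$ (with $df_0=f_0$) and all predictable $v$ with values in $[a,b]$. We have $\kappa_2(a,b)=\max(|a|,|b|)$, and $\kappa_r=\kappa_{r'}$ by duality. We use two published results.
\begin{itemize}
\item Burkholder \cite{B84}: $\kappa_r(-1,1)=r^*-1$, where $r^*=\max(r,r')$.
\item Ba\~nuelos and Os\k{e}kowski \cite[Theorem 1.6]{BO}: let $L$ and $Y$ be real c\`adl\`ag martingales. Suppose that $[\frac{b-a}2L]-[Y-\frac{a+b}2L]$ is nonnegative and nondecreasing, where the quadratic variations include the squared initial values. Then $\E|Y_T|^r\le\kappa_r(a,b)^r\,\E|L_T|^r$.
\end{itemize}

\begin{Proposition}[Upper bound]\label{p:upper}
For all values of the parameters, all $1<r<\infty$ and all $x\in\R$,
\[
\|\Tc-x\|_r\le\kappa_r(1-\theta-x,\,1-x).
\]
\end{Proposition}

\begin{proof}
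Put $a=1-\theta-x$, $b=1-x$ and $\kappa=\kappa_r(a,b)$. By \eqref{e:T}, $\Tc-x$ is a convex combination of the operators $a+(b-a)R_{\sigma_j}$. It suffices to bound one of them.

Fix a bounded $X\in\Hc^0$ and $s\in[0,T)$. On an extension of the space, let $\tau\in(s,T]\cup\{\infty\}$ be independent of $B^0$, with $\Pb(\tau>t)=h(t)/h(s)$ for $s\le t\le T$. Enlarge $(\Fc^0_t)_{t\ge s}$ progressively so that $\tau$ becomes a stopping time. By \eqref{e:Phi}, the martingale with terminal value $X_\tau\one_{\tau\le T}$ is
\[
L_t=\Phi_t\one_{t<\tau}+X_\tau\one_{\tau\le t},\qquad s\le t\le T .
\]
We have $L=L^c+L^d$, where
\[
L^c_t=\Phi_s+M_{t\wedge\tau}-M_s,\qquad
L^d_t=(X_\tau-\Phi_\tau)\one_{\tau\le t}-\int_s^{t\wedge\tau}k(u)(X_u-\Phi_u)\,du .
\]
By independence, $L^c$ is a continuous martingale in the enlarged filtration. So $L^d$ is a martingale of finite variation that starts at zero, and $[L^c,L^d]=0$.

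Put $Y=bL^c+aL^d$. Then $Y-\frac{a+b}2L=\frac{b-a}2(L^c-L^d)$ has the same quadratic variation as $\frac{b-a}2L$. Hence $\E|Y_T|^r\le\kappa^r\E|L_T|^r$. Keep only the event $\tau\le T$ on the left, and integrate out $\tau$:
\[
\int_s^T\E\big|aX_t+(b-a)(\Phi_s+M_t-M_s)\big|^r\frac{dt}{\Lambda(t)}
\le\kappa^r\int_s^T\E|X_t|^r\frac{dt}{\Lambda(t)} .
\]
Now integrate with respect to $d\Lambda(s)$. For each $t$, $d\Lambda(s)/\Lambda(t)$ is a probability measure on $[0,t]$. So the right side becomes $\kappa^r\|X\|_r^r$. By Jensen's inequality and \eqref{e:rep2}, the left side becomes at least $\|aX+(b-a)R_\sigma X\|_r^r$.
\end{proof}

\subsection{Sharpness of the bound}

When $A_2$ is small and $B_2$ is large, the fleet transmits martingale shocks almost unchanged. It multiplies shocks with zero time integral by almost $1-\theta$. To imitate a martingale transform, we use the arrival of news for one kind of step and the passage of time for the other. In a step of the second kind only one branch can continue, because the other branches lie in the past. The next lemma will show that this restriction does not lower the constant.

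\begin{Lemma}\label{l:stair}
Let $r>2$ and $a<b$. There are numbers $\ell>0$ and $c\ge\kappa_r(a,b)$, with $c>|b|$, and a finitely valued random vector $(\xi,\zeta)$, such that
\[
\max(\xi,\zeta)=1,\qquad\E\xi=\E\zeta=1-\frac1r,\qquad
\E|b\xi-a\ell\zeta|^r=c^r\,\E|\xi-\ell\zeta|^r>0 .
\]
\end{Lemma}

\begin{proof}
{\bf Step 1.} We use Burkholder's function in rotated coordinates,
\[
u(y,z)=-m^{r-2}\big((r-2)m^2+ryz\big),\qquad m=\max(|y|,|z|).
\]
It is even, symmetric, homogeneous of degree $r$, and nonpositive on the axes. The function $u(1,\cdot)$ is affine on $[-1,1]$ with slope $-r$. Outside this interval its second derivative is
\[
-r(r-1)(r-2)|z|^{r-3}(|z|+\operatorname{sgn}z)\le0 .
\]
Its first derivative is continuous at $z=-1$, and jumps down to $-r(2r-3)$ at $z=1$. Thus $u$ is concave in each variable.

Call a triple $(c,\beta,\ell)$, with $c,\beta\ge0$ and $\ell>0$, \emph{feasible} if
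\begin{equation}\label{e:feas}
v(y,z):=|by+a\ell z|^r-c^r|y+\ell z|^r\le\beta u(y,z)\qquad\text{on }\R^2 .
\end{equation}
It is enough to check this on the square $\Sigma=\{m=1\}$.

Feasibility implies $c\ge\kappa_r(a,b)$. Indeed, take a martingale $f$ in $L^r$ and multipliers in $\{a,b\}$. Let $y_n$ and $\ell z_n$ be the sums of the increments with multiplier $b$ and $a$ respectively. Then $u(y_n,z_n)$ is a supermartingale with nonpositive initial value, so $\E v(y_n,z_n)\le0$. Multipliers in $[a,b]$ reduce to this case by binary expansion and the triangle inequality.

\medskip\noindent{\bf Step 2.} Feasible triples exist. Take $\ell=1$ and $\beta=(b-a)^r$. Since $u(1,-1)=2$, \eqref{e:feas} holds near $\pm(1,-1)$ for every $c$. On the rest of $\Sigma$ it holds for large $c$.

For any feasible triple, \eqref{e:feas} at $(\ell,-1)$ gives $\beta>0$ and $u(\ell,-1)>0$. The latter means that $(r-2)/r<\ell<r/(r-2)$. At $(1,0)$ it gives
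\[
c^r\ge|b|^r+\beta(r-2).
\]
So $c>|b|$, and the feasible triples with $c$ below a given bound form a compact set. Choose a feasible triple with minimal $c$.

\medskip\noindent{\bf Step 3.} Let $\Sigma_0\subset\Sigma$ be the compact set where $v=\beta u$. The gradient of $v-\beta u$ in the parameters $(\beta,\log\ell)$ is $(-u,z\partial_zv)$. Zero belongs to the convex hull of its values on $\Sigma_0$. Otherwise, by separation, a small change of $(\beta,\ell)$ would make \eqref{e:feas} strict on all of $\Sigma$, and $c$ could then be decreased. So there is a finitely supported probability on $\Sigma_0$ under which $u$ and $z\partial_zv$ have mean zero.

Each point of $\Sigma_0$ maximizes $v-\beta u$ on $\R^2$. This excludes $\pm(1,1)$, where the $z$-derivative of $v-\beta u$ jumps upward. At the other points it gives $\partial_zv=\beta\partial_zu$. By evenness, we may write the random point as $(\xi,-\zeta)$ with $\max(\xi,\zeta)=1$. At such a point,
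\[
u=2-r(1-\xi)-r(1-\zeta),\qquad z\partial_zu=r\big(1-(r-1)(1-\xi)-(1-\zeta)\big).
\]
Both expressions have mean zero. Since $r\ne2$, this forces $\E(1-\xi)=\E(1-\zeta)=1/r$. Also $\E v=\beta\E u=0$, which is the required identity. Its two sides cannot vanish, since $\xi=\ell\zeta$ and $b\xi=a\ell\zeta$ would give $\xi=\zeta=0$.
\end{proof}

\begin{Proposition}[Matching lower bound]\label{p:lower}
Fix $T$, $p_1$, $C$, the $K^\gamma$ and the $\pi^\gamma$, and also $N$ in the finite game. For all $1<r<\infty$ and $x\in\R$,
\[
\lim_{A_2\to0,\ B_2\to\infty}\|\Tc-x\|_r=\kappa_r(1-\theta-x,\,1-x).
\]
Moreover, $\kappa_r(1-\theta,1)>1$ whenever $r\ne2$.
\end{Proposition}

\begin{proof}
Put $a=1-\theta-x$ and $b=1-x$.

\medskip\noindent{\bf Step 1.} Let $Z\in\Hc^0$ satisfy $\int_0^TZ_t\,dt=0$, and let $V$ be a bounded $(\Fc_t^0)$-martingale. We claim that
\begin{equation}\label{e:lim}
\|R_\sigma Z\|_2^2\le\frac{A_2}\sigma\|S^Z\|_2^2,\qquad
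\|V-R_\sigma V\|_2^2\le\frac{\sigma}{4B_2}\E V_T^2 .
\end{equation}
The first bound follows from $R_\sigma^2\le G/\sigma$ and \eqref{e:G}. For the second, put $\alpha=(\sigma+G)^{-1}V$, so that $V-R_\sigma V=\sigma\alpha$. Then
\[
\sigma\|\alpha\|_2^2+B_2\E(S_T^\alpha)^2\le\langle\alpha,V\rangle=\E[V_TS^\alpha_T]
\le B_2\E(S_T^\alpha)^2+\frac{\E V_T^2}{4B_2},
\]
which proves the claim. The numbers $m_j,\sigma_j$ do not depend on $A_2,B_2$. So $(\Tc-x)Z\to aZ$ and $(\Tc-x)V\to bV$ in $L^2$. This settles $r=2$. By \eqref{e:dual}, it remains to treat $r>2$.

\medskip\noindent{\bf Step 2.} Take $c,\ell,\xi,\zeta$ from Lemma \ref{l:stair}. Put $\nu_1=\Pb(\xi<1)$ and $\nu_2=\Pb(\xi=1)$. For small $\eta>0$, put
\[
\lambda=1+\eta,\qquad\varepsilon_i=\frac{r\eta}{1+r\eta\nu_i},\qquad
n_0=\lceil\eta^{-3/2}\rceil,\qquad t_n=T-T(1-\varepsilon_2\nu_2)^n .
\]
Since $\zeta=1$ when $\xi<1$, the lemma gives
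\begin{equation}\label{e:bal}
\varepsilon_1\E[\lambda-\xi;\,\xi<1]=\eta=\varepsilon_2\E[\lambda-\zeta;\,\xi=1].
\end{equation}
Let $\delta>0$ be smaller than all the gaps $t_n-t_{n-1}$, $1\le n\le n_0$. For these $n$, let $U_n$ be uniform on $[0,1]$, $\Fc^0_{t_n}$-measurable and independent of $\Fc^0_{t_n-\delta}$.

We construct bounded step processes $y,z\in\Hc^0$. If the construction has not stopped by time $t_n$, with $n<n_0$, it proceeds as follows.
\begin{itemize}
\item On $[t_n,t_{n+1})$ put $y=\lambda^n$. For each value $\zeta_0$ of $\zeta$, put $z=-\ell\lambda^n\zeta_0$ on a fixed subinterval of length $(T-t_n)\varepsilon_2\Pb(\xi=1,\zeta=\zeta_0)$.
\item At time $t_{n+1}$, use $U_{n+1}$ to make a random choice. For each value $\xi_0<1$ of $\xi$, with probability $\varepsilon_1\Pb(\xi=\xi_0)$, stop and put $(y,z)=(\lambda^n\xi_0,-\ell\lambda^{n+1})$ on $[t_{n+1},T]$. Otherwise continue.
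\end{itemize}
If the construction has not stopped by time $t_{n_0}$, put $(y,z)=\lambda^{n_0}(1,-\ell)$ on $[t_{n_0},T]$.

By the first equality in \eqref{e:bal}, $(y_{t_n})_n$ is a martingale. By the second equality and backward induction, the time average of $z$ over $[t_n,T]$ is $-\ell\lambda^n$ on every path that has not stopped before $t_n$. In particular $\int_0^T(z_t+\ell)\,dt=0$.

Let $H$ be continuous and homogeneous of degree $r$. Put $\varrho=\lambda^r(1-\varepsilon_1\nu_1)(1-\varepsilon_2\nu_2)$. Summing over the stages gives
\begin{multline*}
\frac1T\E\int_0^TH(y_t,z_t)\,dt=\varrho^{n_0}H(1,-\ell)\\
+\sum_{n<n_0}\varrho^n\Big(\varepsilon_2\E[H(1,-\ell\zeta);\xi=1]
+(1-\varepsilon_2\nu_2)\,\varepsilon_1\E[H(\xi,-\ell\lambda);\xi<1]\Big).
\end{multline*}
Since $\nu_1+\nu_2=1$, we have $\log\varrho=O(\eta^2)$. Hence $\varrho^n\to1$ uniformly in $n\le n_0$ as $\eta\to0$. The right side is therefore $rn_0\eta\,\big(\E H(\xi,-\ell\zeta)+o(1)\big)$, and $n_0\eta\to\infty$. Apply this to $|y+z|^r$ and to $|by+az|^r$. We find that $\|y+z\|_r\to\infty$ and
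\begin{equation}\label{e:ratio}
\frac{\|by+az-(b-a)\ell\|_r}{\|y+z\|_r}\longrightarrow c\qquad(\eta\to0).
\end{equation}
These norms do not depend on $\delta$ or on the choice of the $U_n$.

\medskip\noindent{\bf Step 3.} Fix $\eta$ and take the shock $X=y+z$. The bounded martingale $V_t=\E[y_T|\Fc_t^0]$ equals $y_t$ outside the intervals $(t_n-\delta,t_n)$. Write
\[
X=(V-\ell)+(z+\ell)+(y-V).
\]
Apply \eqref{e:lim} to the first two terms, and $\|\Tc\|_2\le1$ to the third. This gives
\begin{equation}\label{e:err}
\big\|(\Tc-x)X-\big(by+az-(b-a)\ell\big)\big\|_2=O\big(A_2^{1/2}+B_2^{-1/2}+\delta^{1/2}\big),
\end{equation}
uniformly in the choice of the $U_n$. By Proposition \ref{p:upper}, the same difference is uniformly bounded in $L^{2r}$. By H\"older's inequality it tends to zero in $L^r$ as well. With \eqref{e:ratio}, we obtain
\[
\liminf_{A_2\to0,\ B_2\to\infty}\|\Tc-x\|_r\ge c\ge\kappa_r(a,b).
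\]
By Proposition \ref{p:upper}, the limit exists and equals $c=\kappa_r(a,b)$. For $x=0$ we have $c>|b|=1$.
\end{proof}

\begin{Remark}[Explicit constants]
With $x=1-\theta/2$, Burkholder's theorem gives
\[
\Big\|\Delta P-\Big(1-\frac\theta2\Big)X\Big\|_r\le\frac\theta2\,(r^*-1)\,\|X\|_r ,
\]
and no smaller constant holds for all $A_2,B_2$. In particular $\kappa_r(1-\theta,1)$ is within $1$ of $\theta(r^*-1)/2$. With $x=1$, the contribution $\Delta P-X$ of the batteries has the sharp constant $\theta\kappa_r(0,1)$. The number $\kappa_r(0,1)$ is Choi's constant \cite{Choi}.
\end{Remark}

\begin{Proposition}[Diffusive loads suffice]
For $2<r<\infty$, the limit in Proposition \ref{p:lower} is unchanged if the norm is computed only over shocks between two diffusive loads.
\end{Proposition}

\begin{proof}
Fix $\eta,\delta,A_2,B_2$. The estimate \eqref{e:err} is uniform in the $U_n$, and $\Tc$ is bounded on $L^r$. So it suffices to approximate $X=y+z$ in $L^r$ for a suitable choice of the $U_n$.

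Let $I_t=\int_0^t\varsigma(u)\,dB^0_u$. Here $\varsigma$ is smooth, deterministic and supported in the intervals $(t_n-\delta,t_n)$, and $\int\varsigma^2=\varepsilon^{4n}$ on the $n$-th interval. Let $U_n^*(t)$ be the fractional part of $I_t/\varepsilon^{2n+1}$. Given $\Fc^0_{t_n-\delta}$, the variable $U_n^*(t_n)$ is the fractional part of a Gaussian with standard deviation $1/\varepsilon$. Its conditional distribution function therefore tends uniformly to the identity as $\varepsilon\to0$. Let $U_n$ be this function evaluated at $U_n^*(t_n)$. Then $U_n$ has the properties required in Step 2.

For $t\ge t_n$, the variable $(I_t-I_{t_n})/\varepsilon^{2n+1}$ has standard deviation $O(\varepsilon)$. Hence $U_n^*(t)-U_n\to0$ in probability. Now $X_t$ is a function of $t$ and of the $U_n$ with $t_n\le t$, and this function is constant on each of finitely many boxes. Replacing $U_n$ by $U_n^*(t)$ thus changes $X$ by $o(1)$ in $L^r$. The result is a bounded function of $(t,I_t)$. We approximate it in $L^r$ by $f(t,I_t)$, with $f$ smooth and compactly supported.

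Finally, take the loads $\mu I_t$ and $\mu I_t-f(t,I_t)/p_1$, with $\mu>\sup|\partial_If|/p_1$. Each is a smooth function of $(t,I_t)$ whose derivative in $I$ is bounded away from zero. By It\^o's formula both are diffusive, and the shock between them is $f(t,I_t)$.
\end{proof}

\section{Numerical interpretations}\label{s:num}

\subsection{Decentralized and centralized management}

The simulations of \cite{ABM} use $T=1$, $p_1=5$, $C=5$, $K=10$, $A_2=250$ and $B_2=5000$. We take one group with $\pi^1=1$. Put $\omega=B_2/\sqrt{\sigma A_2}$ and $\omega_1=\sqrt{\omega^2-1}$. Then \eqref{e:PsiT} integrates to
\[
\Psi_\sigma(T)=\omega\Big[\frac{\sqrt{x^2+\omega_1^2}}{\omega_1^2\,x}-\frac2{\omega_1}\operatorname{arsinh}\frac{\omega_1}x\Big]_{x=1}^{x=h(0)} .
\]
Taking $t=T$ in \eqref{e:peak} gives the following lower bounds.
\[
\begin{array}{|l|c|c|c|c|}\hline
&\sigma&\theta&\Psi_\sigma(T)&\|\Tc\|_\infty\\\hline
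\text{mean field equilibrium}&20&1/4&\approx8.80&>2.9\\
\text{central planner}&25&2/5&\approx8.53&>4.0\\\hline
\end{array}
\]
In the setting of Remark \ref{r:level}, the price without storage can thus stay in $[p^\star-1,p^\star+1]$ with certainty, while the equilibrium price exceeds $p^\star+2.9$ with positive probability. In our construction this probability is very small.

\subsection{Gaussian loads}

Amplification at a given time does not require rare events. Take an Ornstein--Uhlenbeck shock $dX=-nX\,dt+dB^0$ with $X_0=0$. Then $\Phi_t=q(t)X_t$ and $dM=q\,dB^0$, where
\[
q(t)=\frac1{h(t)}\int_t^T|h'(u)|e^{-n(u-t)}du\in[0,1].
\]
As $A_2\to0$, we have $\Lambda(0)/\Lambda(T)\to1$, so \eqref{e:rep2} gives $(R_\sigma X)_T-M_T\to0$ in $L^2(\Pb)$. If next $B_2\to\infty$, then $q(t)\to(1-e^{-n(T-t)})/(n(T-t))$. Letting finally $n\to\infty$, we obtain
\[
\frac{\operatorname{Var}(\Tc X)_T}{\operatorname{Var}X_T}\longrightarrow
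2\int_0^\infty\Big((1-\theta)e^{-x}+\theta\,\frac{1-e^{-x}}x\Big)^2dx=(1-\theta)^2+4\theta\log2 .
\]
This exceeds one for every $\theta>0$. Storage does not increase the time integral of the variance of the response, but in this regime it increases the variance at the end of the period.

\subsection{Conclusion}

Our results do not contradict the simulations of \cite{ABM}, which concern particular loads. They show which smoothing statements hold for all loads in the linear quadratic model. Every shock is smoothed in $L^2$, and deterministic shocks are smoothed in every $L^r$. For random shocks and $1<r<\infty$, the best bound independent of the inventory penalties is $\kappa_r(1-\theta,1)$. For the peak there is no such bound. We have not treated hard storage constraints, nonlinear pricing rules or closed-loop equilibria.

\end{document}
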